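# Tight Dependence on the Error in the Sample Complexity of Large-Margin Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabato, Srebro and Tishby showed that the sample complexity of large-margin learning lies between $\Omega(k_\gamma)$ and $\tilde O(k_\gamma/\epsilon^2)$, where $k_\gamma$ is the $\gamma$-adapted-dimension of the data and $\epsilon$ is the excess error. We determine the dependence on $\epsilon$ for every centered log-concave data distribution, with no independence assumption. We define a function $k_{\gamma,\epsilon}$ of the covariance spectrum and show that $O(k_{\gamma,\epsilon}/\epsilon)$ examples, plus a dimension-free term, suffice under arbitrary label noise. Conversely, on each such distribution some labeling requires $\Omega(k_{\gamma,\epsilon}/\epsilon)$ examples, for all small $\epsilon$ down to the order of the least margin error that the distribution allows. For many spectra the rate is $k_\gamma/\epsilon$, which is smaller than the known upper bound by a factor of $1/\epsilon$.

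## 1 Introduction

This paper studies the number of examples $m(\epsilon,\gamma,D)$ that margin-error minimization needs in order to come within $\epsilon$ of the best $\gamma$-margin error on a given distribution $D$. Sabato, Srebro and Tishby [1] proved that if the data distribution $D_X$ has independent sub-Gaussian coordinates, then
$$\Omega(k_\gamma)\le m(\epsilon,\gamma,D)\le\tilde O(k_\gamma/\epsilon^2).\tag{1}$$
Here $k_\gamma$ is determined by the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the covariance matrix. In [2] they extended the upper bound to all distributions. The two sides of (1) differ by more than $1/\epsilon^2$, and both papers leave the dependence on $\epsilon$ undetermined.

The bounds in (1) depend on $D_X$ alone. The best possible upper bound of this kind is
$$m^*(\epsilon,\gamma,D_X)\triangleq\sup_{D_{Y|X}}m(\epsilon,\gamma,D).$$
We compute it for each centered log-concave $D_X$. Let $s_j$ be $\sqrt{\lambda_j}/\gamma$ clipped to the interval $[1,1/\epsilon]$, and let
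$$k_{\gamma,\epsilon}\triangleq\Big(\sum_{j=1}^{k_\gamma}(s_j^2/j)^{1/3}\Big)^{3/2}.$$
Our main result is that, for universal constants $c$ and $C$,
$$c\,\frac{k_{\gamma,\epsilon}}{\epsilon}\;\le\;m^*(\epsilon,\gamma,D_X)\;\le\;C\Big(\frac{k_{\gamma,\epsilon}}{\epsilon}+\frac{\ln(1/\epsilon)}{\epsilon^2}\Big).\tag{2}$$
The upper bound holds for all $\epsilon\le1/2$. The lower bound holds for $\gamma/\sqrt{\lambda_1}\le\epsilon\le c$. Up to a constant, the first of these inequalities says that some labeling has margin error at most $\epsilon$. In the high-probability model of [2] we can also match the additive term (Corollary 7.1). We further extend the lower bound in (1), which holds for every labeling, to all centered log-concave distributions.

A rate of $1/\epsilon$ is possible under arbitrary noise for the following reason. The margin error of a separator exceeds its misclassification error by the mass of the correctly classified points inside the margin. We call this mass the *slack*. Labels can be chosen to remove the slack of any one separator. We show, however, that no labeling can make the slack small except near a set of directions whose size does not depend on the dimension. Away from these directions, the slack absorbs the sampling error.

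The log-concave family contains the Gaussians and the uniform distributions on boxes treated in [1], but not the multi-Bernoulli distributions. Some such restriction is necessary: Section 7 shows that within the family of [1], the spectrum does not determine the dependence on $\epsilon$.

#### Related work

The closest results are those of [1, 2]. Larsen and Schalburg [3] give margin bounds that are tight in the worst case over data distributions. Balcan and Long [4] obtain the rate $d/\epsilon$ for noiseless log-concave data without a margin. Rates faster than $1/\epsilon^2$ are also known under noise conditions [5] and when the margin error is small [6]. Our upper bound assumes nothing about the labels.

Several of our tools are adapted from earlier work. The chaining argument and the tree in the lower bound follow Talagrand's treatment of ellipsoids and of lower bounds for processes [7]. The cube root in Lemma 4.3 has a counterpart in random hyperplane tessellations [8]. Lemma 4.2 uses PAC-Bayesian Gaussian smoothing [9, 10, 11]. Theorem 5.1 freezes nearly tight constraints, as is done in discrepancy theory [12]. The use of adversarial tie-breaking to prove lower bounds is from [1].

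## 2 Problem setting and definitions

We use the model of [1]. Let $(X,Y)\sim D$ take values in $\mathbb R^d\times\{\pm1\}$, where $d\ge2$. Let $Z=YX$, and let $\mathbf B$ be the Euclidean unit ball. For $t\ge0$ put $\ell_t(w)=\mathbb P[\langle w,Z\rangle\le t]$, and let $\hat\ell_t(w,S)$ be the corresponding fraction of a sample $S$. Thus $\ell_0$ is the misclassification error. Write $\ell^*_\gamma=\inf_{w\in\mathbf B}\ell_\gamma(w)$.

**Definition 2.1.** A *margin-error minimization (MEM) algorithm* receives a sample $S\sim D^m$ and the unlabeled points of an independent test sample $\tilde S\sim D^m$. It returns some $\tilde w\in\arg\min_{w\in\mathbf B}\hat\ell_\gamma(w,S)$. The *sample complexity* $m(\epsilon,\gamma,D)$ is the least $m_0$ such that $\mathbb E\,\hat\ell_0(\tilde w,\tilde S)\le\ell^*_\gamma+\epsilon$ for all MEM algorithms and all $m\ge m_0$.

The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We use Bernstein's inequality in the following form. If a $[-1,1]$-valued function is nonzero with probability $p$, then with probability at least $1-2e^{-x}$ its sample mean is within $C(\sqrt{px/m}+x/m)$ of its expectation.

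### Log-concave distributions

Unless stated otherwise, $X$ has mean zero and a log-concave density. After a rotation, its covariance is $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. We set $\lambda_j=0$ for $j>d$, and define
$$U=\Sigma^{-1/2}X,\qquad\|w\|_\Sigma=\|\Sigma^{1/2}w\|,\qquad\mu(w)=\min(1,1/\|w\|_\Sigma).$$
Let $f$ be the density of the projection of $U$ onto any plane. We use three facts.

* **(F1)** $f(z)\le Ce^{-c\|z\|}$ for all $z$, and $f(z)\ge c$ for $\|z\|\le1/9$ ([13, 14]; see [4, Lemma 2]).
* **(F2)** $|f(z)-f(0)|\le C\|z\|$. The function $F(z_1)=\int_0^\infty f(z_1,z_2)\,dz_2$ satisfies $|F(z_1)-F(0)|\le C|z_1|$.
* **(F3)** If $\|M\|_{op}\le1$ and $r\ge\|M\|_{HS}/2$, then $\mathbb P\big[\,\big|\|MU\|-\|M\|_{HS}\big|\ge r\big]\le Ce^{-cr}$ ([15, Theorem 1.1] with $\alpha=1$).

Fact (F2) follows from (F1). Both $f$ and $F$ are log-concave, bounded above everywhere, and bounded below near the origin. Their logarithms are therefore bounded concave functions on a ball, and so are Lipschitz on the ball of half the radius.

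By (F1), $\mathbb P[|\langle u,U\rangle|\le b]\asymp b$ for unit $u$ and $b\le1$. Also, $\langle u,U\rangle$ and $\langle u',U\rangle$ have opposite signs with probability at least $c$ times the angle between $u$ and $u'$. Further consequences of (F1) are collected in the next lemma, proved in the appendix.

**Lemma 2.2.** *Let $w,v\in\mathbb R^d$ and $t\in\mathbb R$.*

*(a) For $v\ne0$, $r>0$ and $\nu\ge0$,*
$$\mathbb P\big[|\langle w,Z\rangle-t|\le r,\ |\langle v,Z\rangle|\ge\nu\|v\|_\Sigma\big]\le C\min(1,r/\|w\|_\Sigma)\,e^{-c\nu}.$$

*(b) For $w\ne0$, $\ \mathbb P[|\langle w,Z\rangle-t|\le|\langle v,Z\rangle|]\le C\|v\|_\Sigma/\|w\|_\Sigma$.*

*(c) If $\|v\|_\Sigma\le\tau\le1$, then $\mathbb P[4|\langle v,Z\rangle|\ge\max(1,|\langle w,Z\rangle-t|)]\le C\mu(w)e^{-c/\tau}$.*

*(d) If $\|v\|_\Sigma\le2$ and $G=4+|\langle v,X\rangle|$, then $\mathbb E[G^2\mathbf 1\{|\langle w,X\rangle|\le G\}]\le C\mu(w)$.*

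## 3 The $(\gamma,\epsilon)$-adapted-dimension

The $\gamma$-adapted-dimension of [1] is $k_\gamma=\min\{k\ge1:\sum_{j>k}\lambda_j\le\gamma^2k\}$. It counts a direction of standard deviation $\gamma$ about as much as a direction of far larger standard deviation. At small error levels such directions have different costs, and this remains so up to a standard deviation of $\gamma/\epsilon$.

**Definition 3.1.** For $\epsilon\in(0,1]$ let $s_j=\min(1/\epsilon,\max(1,\sqrt{\lambda_j}/\gamma))$. The *$(\gamma,\epsilon)$-adapted-dimension* is $k_{\gamma,\epsilon}=\big(\sum_{j\le k_\gamma}(s_j^2/j)^{1/3}\big)^{3/2}$.

By rescaling $X$, **we take $\gamma=1$ in all proofs and auxiliary statements**. We abbreviate $k=k_1$, $K=k_{1,\epsilon}$ and $q_n=2^ns_{2^n}$. We also define
$$\xi=(I+\Sigma)^{-1/2}X,\qquad\|v\|_+^2=\|v\|^2+\|v\|_\Sigma^2 .$$
The covariance of $\xi$ is at most $I$. If $h=(I+\Sigma)^{1/2}v$, then $\langle v,X\rangle=\langle h,\xi\rangle$ and $\|v\|_+=\|h\|$. The following properties are verified in the appendix.

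**Lemma 3.2.**

*(a) $k\le K\le2k/\epsilon$, and $k_{1,\epsilon/A}\le AK$ for $A\ge1$.*

*(b) $K^{2/3}\le\sum_{n\ge0:\,2^n\le k}q_n^{2/3}\le2K^{2/3}$.*

*(c) $(k-1)/2\le\mathbb E\|\xi\|^2\le2k$, and $\lambda_j\le2k/j$ for $j\ge2k$.*

*(d) If $R^2\ge C(k+1/\epsilon)$, then $\mathbb P[\|\xi\|>R]\le\epsilon$.*

## 4 A sample complexity upper bound using the $(\gamma,\epsilon)$-adapted-dimension

We first show that few directions can have small slack. For a unit vector $u$, let $\Delta_b(u)=\mathbb P[0<Y\langle u,U\rangle\le b]$.

**Theorem 4.1.** *For every $D_{Y|X}$ and $b\in(0,1]$ there is a set $E_b$ of at most $8/b^3$ unit vectors such that, for all unit $u$,*
$$\Delta_b(u)\ge c\min\big(b,\mathrm{dist}(u,E_b)\big).$$

*Proof.* Let $g_u=\mathrm{sign}\langle u,U\rangle\cdot\mathbf 1\{|\langle u,U\rangle|\le b\}$, and fix a universal $c_1$ with $\mathbb E|g_u|\ge c_1b$. The claim is immediate outside the set $\mathcal E=\{u:\Delta_b(u)\le c_1b/4\}$. For $u\in\mathcal E$,
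$$\mathbb E[-Yg_u]=\mathbb E|g_u|-2\Delta_b(u)\ge c_1b/2.\tag{3}$$

**The functions $g_u$ are nearly orthogonal.** Let $u,u'$ form an angle $\theta\in(0,\pi)$. In their plane, $g_ug_{u'}$ is supported on a rhombus of area $4b^2/\sin\theta$, which lies within distance $2b/\sin\theta$ of the origin. The rhombus splits into four parts of equal area on which the sign alternates, so $g_ug_{u'}$ has Lebesgue integral zero. Subtracting $f(0)$ from the density and using (F2) gives
$$|\mathbb E\,g_ug_{u'}|\le\frac{Cb^3}{\sin^2\theta}\le\frac{Cb^3}{\min(\|u-u'\|,\|u+u'\|)^2}.\tag{4}$$

**The set $\mathcal E$ has a small cover.** Let $r\ge1$. Suppose that $u_1,\dots,u_N\in\mathcal E$ lie within $rb$ of a unit vector $u_0$, and are pairwise more than $\rho b$ apart. Put $G=\frac1N\sum_ig_{u_i}$. By (3), $\mathbb E|G|\ge c_1b/2$.

Let $H$ be the event $|\langle u_0,U\rangle|\le(\nu+1)rb$. Outside $H$, $g_{u_i}\ne0$ implies $|\langle u_i-u_0,U\rangle|>\nu\|u_i-u_0\|$. By Lemma 2.2(a), $\mathbb E|G|\mathbf 1_{H^c}\le Cbe^{-c\nu}$, which is at most $c_1b/4$ for a large constant $\nu$.

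For each $i$, at most one $j$ has $\|u_i+u_j\|\le\rho b/2$. Hence (4) gives $\mathbb EG^2\le Cb(1/N+1/\rho^2)$. By Cauchy–Schwarz, $(c_1b/4)^2\le\mathbb P[H]\,\mathbb EG^2$. Since $\mathbb P[H]\le Crb$, there is a constant $C_1\ge2$ with
$$2\le C_1r\,(1/N+1/\rho^2).$$
For $\rho=\sqrt{C_1r}$ this yields $N\le C_1r$. Taking a maximal separated set, we see that the part of $\mathcal E$ within $rb$ of $u_0$ is covered by at most $C_1r$ balls of radius $\sqrt{C_1r}\,b$, centered at unit vectors.

Let $L=C_1^5$. We claim that the same part of $\mathcal E$ is covered by at most $r^3$ balls of radius $Lb$. This is trivial for $r\le L$. For $r>L$ we have $\sqrt{C_1r}\le r/2$, so by induction $C_1r\,(C_1r)^{3/2}\le r^3$ balls suffice. The choice $r=2/b$ covers all of $\mathcal E$ by at most $8/b^3$ closed balls.

**The slack grows linearly within a ball.** In each ball choose a unit vector $u^*$ that minimizes the continuous function $\Delta_b$, and let $E_b$ consist of these vectors. Let $u$ be a unit vector in the ball of $u^*$, and let $z$ be the projection of $U$ onto a plane containing both. Suppose that $\|z\|\le1/(2L)$ and that $\langle u,z\rangle$ and $\langle u^*,z\rangle$ have opposite signs. Then both are at most $\|u-u^*\|\|z\|\le b$ in absolute value, and one of them has the sign of $Y$. By (F1) this event has probability at least $c\|u-u^*\|$. Therefore
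$$2\Delta_b(u)\ge\Delta_b(u)+\Delta_b(u^*)\ge c\|u-u^*\|.\qquad\square$$

We need two bounds on the sampling error, both proved in the appendix. The first limits the number of examples that a small change of separator can affect.

**Lemma 4.2.** *Let $w_0\in\mathbb R^d$, $t\in\mathbb R$, $a,R,x>0$ and $\tau\in(0,1]$. Say that $v$ **moves** an example if*
$$2|\langle v,Z\rangle|\ge\max(a,|\langle w_0,Z\rangle-t|).$$
*Let $V$ be a set of $\|\cdot\|_+$-diameter at most $\eta$, with $\|v\|_\Sigma\le\tau a$ for all $v\in V$. With probability at least $1-e^{-x}$ over $S\sim D^m$, every $v\in V$ moves at most*
$$C\big(m\tau^3\mu(w_0/a)+\eta^2R^2/a^2+x\big)$$
*of the examples in $S$ that have $\|\xi\|\le R$.*

For the rest of this section let $\epsilon\le1/2$, $\delta\in(0,1)$, $x_0=\ln(e/(\epsilon\delta))$ and $K'=K+x_0/\epsilon$.

**Lemma 4.3.** *Let $m\ge K'/\epsilon$. With probability at least $1-\delta/4$, for $t\in\{0,1\}$ and all $w\in\mathbf B$ with $0<\|w\|_\Sigma\le1/\epsilon$,*
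$$|\hat\ell_t(w,S)-\ell_t(w)|\le C\epsilon^{1/3}\|w\|_\Sigma^{-2/3}.$$

This deviation can be much larger than $\epsilon$. The next proof shows that whenever it is, either the slack is larger still or $w$ is close to one of a few fixed vectors.

**Theorem 4.4 (Upper bound for log-concave distributions).** *Let $D_X$ be centered and log-concave, and let $D_{Y|X}$ be arbitrary. If $m\ge C\big(k_{\gamma,\epsilon}/\epsilon+\ln(1/(\epsilon\delta))/\epsilon^2\big)$, then with probability at least $1-\delta$, all $w\in\mathbf B$ satisfy*
$$\max\big(\ell_0(w),\hat\ell_0(w,\tilde S)\big)\le\hat\ell_\gamma(w,S)+\epsilon.\tag{5}$$
*Consequently, $m(\epsilon,\gamma,D)\le C\big(k_{\gamma,\epsilon}/\epsilon+\ln(1/\epsilon)/\epsilon^2\big)$.*

*Proof.* By Lemma 3.2(a) we may rescale $\epsilon$ by a constant. It thus suffices to prove (5) with $C\epsilon$ in place of $\epsilon$ when $m\ge K'/\epsilon$. The last claim then follows by taking $\delta=\epsilon$, since $\mathbb E\min_w\hat\ell_1(w,S)\le\ell_1^*$.

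Let $\mathcal C$ consist of $0$ and all vectors $\alpha\Sigma^{-1/2}u$, where $\alpha\in\epsilon\mathbb Z\cap[0,1/\epsilon]$, $u\in E_b$, and $b\in[\epsilon/2,1]$ is a power of two. Then $|\mathcal C|\le C\epsilon^{-5}$. Let $A\ge2$ be a constant, to be chosen in Case III. For $w_0\in\mathcal C$ put
$$\tau(w_0)=\min\big(1,A(2\epsilon/\mu(w_0))^{1/3}\big).$$
With probability at least $1-\delta$, the following hold for both $S$ and $\tilde S$.

1. The conclusion of Lemma 4.3 holds.
2. For every $w_0\in\mathcal C$, $\hat\ell_{1/2}(w_0,\cdot)$ is within $C\epsilon$ of $\ell_{1/2}(w_0)$.
3. Take $a=1$ and $t=1/2$. For every $w_0\in\mathcal C$ and $w\in\mathbf B$ with $\|w-w_0\|_\Sigma\le\tau(w_0)$, the vector $w-w_0$ moves at most $CA^3\epsilon m$ examples.

Item 2 follows from Hoeffding's inequality and a union bound. For item 3, apply Lemma 4.2 to each $w_0$ with $\eta=3$, $R^2=CK'$ and $x=Cx_0$. The examples with $\|\xi\|>R$ number at most $C\epsilon m$, by Lemma 3.2(d) and Bernstein's inequality.

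The claim is trivial for $w=0$, so fix a nonzero $w\in\mathbf B$. Let $\sigma=\|w\|_\Sigma$ and $\rho=(\epsilon\sigma)^{1/3}$, so that the bound in Lemma 4.3 is $C\rho/\sigma$. Let $\zeta\le\sigma$ be the $\|\cdot\|_\Sigma$-distance from $w$ to $\mathcal C$.

**Case I: $A\rho>1$.** Then $\sigma\ge1/(A^3\epsilon)$. Apply Lemma 4.3 with $t=0$ to the positive multiple of $w$ whose $\Sigma$-norm is $\min(\sigma,1/\epsilon)$. It shows that $\ell_0(w)$, $\hat\ell_0(w,\tilde S)$ and $\hat\ell_0(w,S)$ differ by at most $CA^2\epsilon$. The last of these is at most $\hat\ell_1(w,S)$.

**Case II: $\zeta\le A\rho\le1$.** Let $w_0\in\mathcal C$ be nearest to $w$. Since $\sigma\le\|w_0\|_\Sigma+1\le2/\mu(w_0)$, we have $\zeta\le\tau(w_0)$. An example with $\langle w,Z\rangle\le0$ and $\langle w_0,Z\rangle>1/2$ is moved by $w-w_0$. So is an example with $\langle w_0,Z\rangle\le1/2$ and $\langle w,Z\rangle>1$. By Lemma 2.2(c), a random example is moved with probability at most $CA^3\epsilon$. Items 2 and 3 now give
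$$\max(\ell_0(w),\hat\ell_0(w,\tilde S))\le\ell_{1/2}(w_0)+CA^3\epsilon\le\hat\ell_1(w,S)+2CA^3\epsilon.$$

**Case III: $A\rho\le\min(1,\zeta)$.** From $\rho\le1$ we get $\sigma\le1/\epsilon$. From $\rho\le\sigma$ we get $\rho\ge\sqrt\epsilon$, and so $\zeta\ge2\epsilon$. Let $u=\Sigma^{1/2}w/\sigma$, and let $b$ be the power of two in $(\mu(w)/2,\mu(w)]$. Then
$$b\ge\frac{\min(1,\zeta)}{2\sigma},\qquad\mathrm{dist}(u,E_b)\ge\frac{\zeta-\epsilon}{\sigma}\ge\frac{\zeta}{2\sigma}.$$
By Theorem 4.1, $\ell_1(w)-\ell_0(w)\ge\Delta_b(u)\ge cA\rho/\sigma$. Choose $A$ so that this is at least twice the bound of Lemma 4.3. Then the left side of (5) is at most $\hat\ell_1(w,S)$. $\square$

## 5 Sample complexity lower bounds using interpolation

The lower bound of [1] shatters an entire sample, which is possible only for samples of size $O(k)$. We need samples of size about $k/\epsilon$. We therefore start from a separator $w_0$ that already fits most points, and correct it near its boundary while keeping all other margins above $1$.

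**Theorem 5.1.** *There are constants $k_0$ and $c_2\le1$ such that the following holds for $k\ge k_0$. Let $w_0,v_0\in\mathbb R^d$ with $\|v_0\|_\Sigma\le1$, and let $N\le\min(c_2k/\mu(w_0),k^2)$. Let $(X_i,Y_i)_{i\le N}$ be independent pairs with $X_i\sim D_X$ and*
$$Y_i\langle w_0,X_i\rangle\ge-1-|\langle v_0,X_i\rangle|\quad\text{almost surely}.$$
*With probability at least $0.9$ there is a $v$ with $\|v\|_+\le1/8$ and $Y_i\langle w_0+v,X_i\rangle>1$ for all $i$.*

*Proof.* We construct $h=(I+\Sigma)^{1/2}v$ one example at a time. Write $M_i(h)=Y_i(\langle w_0,X_i\rangle+\langle h,\xi_i\rangle)$, and let $\eta\le1/8$ be a small constant. Start with $h_0=0$ and an empty set $F_0$ of frozen examples.

At step $j$, let $P_j$ be the projection onto the orthogonal complement of $\{\xi_i:i\in F_{j-1}\}$, and let $\beta_j=\max(0,2-M_j(h_{j-1}))$. Abort unless
$$\|\xi_j\|\le3\sqrt k,\quad\|P_j\xi_j\|\ge\sqrt k/4,\quad\beta_j\le k^{1/8},\quad\max_{i<j}|\langle P_j\xi_i,\xi_j\rangle|\le k^{5/8}.\tag{6}$$
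If (6) holds, set
$$h_j=h_{j-1}+Y_j\beta_j\frac{P_j\xi_j}{\|P_j\xi_j\|^2},\qquad F_j=\{i\le j:M_i(h_j)\le2\}.$$
Then abort if $\|h_j\|>\eta$, and otherwise abort if $|F_j|>k/5$.

Step $j$ gives example $j$ a margin of at least $2$ and leaves the frozen margins unchanged. Every other earlier margin exceeds $2$ before the step, and by (6) it changes by at most $16k^{-1/4}<1$. So $h_N$ is as required if the process never aborts. We bound the probabilities of the three kinds of abort.

*Failure of (6).* Condition on a past in which step $j$ is reached. By Lemma 3.2(c), $\mathbb E\|P_j\xi_j\|^2\ge(k-1)/2-k/5\ge k/4$. By (F3), the first two conditions fail with probability at most $Ce^{-c\sqrt k}$. Let $G_j=|\langle v_0,X_j\rangle|+|\langle h_{j-1},\xi_j\rangle|$, so that $\beta_j\le3+G_j$. Linear forms have exponential tails by (F1), and $\langle P_j\xi_i,\xi_j\rangle$ has standard deviation at most $3\sqrt k$. The total probability of an abort of this kind is thus at most $CN^2e^{-ck^{1/8}}$.

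*Large norm.* The sets $F_j$ increase, and $j\in F_j$ whenever $\beta_j>0$. Hence $h_{j-1}$ lies in the span of $\{\xi_i:i\in F_{j-1}\}$ and is orthogonal to the next increment. It follows that $\|h_j\|^2\le(16/k)\sum_{i\le j}\beta_i^2$.

If $\beta_j>0$, the hypothesis on the labels gives $|\langle w_0,X_j\rangle|\le2+G_j$. Given the past, $G_j$ is the larger absolute value of two linear forms of standard deviation at most $2$. By Lemma 2.2(d), the conditional expectation of $\beta_j^2$ is at most $C\mu(w_0)$. By Markov's inequality, an abort of this kind has probability at most $Cc_2/\eta^2$.

*Many frozen examples.* Suppose that $\|h\|\le\eta$ and $M_i(h)\le2$. If $Y_i\langle w_0,X_i\rangle\le4$, then $|\langle w_0,X_i\rangle|\le4+|\langle v_0,X_i\rangle|$. This event does not involve $h$, and has probability at most $C\mu(w_0)$ by Lemma 2.2(d). If instead $Y_i\langle w_0,X_i\rangle>4$, then $(I+\Sigma)^{-1/2}h$ moves the example with $a=1$ and $t=0$, a condition that does not involve its label.

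Apply Markov's inequality to the first group, and Lemma 4.2 with $\tau=1$ and $R=3\sqrt k$ to the second. With probability at least $0.95$, whenever this last test is reached,
$$|F_j|\le C(N\mu(w_0)+\eta^2k+1)\le C(c_2k+\eta^2k+1).$$

Now choose $\eta$, then $c_2$, then $k_0$, so that this bound is at most $k/5$ and the first two probabilities sum to at most $0.05$. $\square$

The case $w_0=0$ extends the lower bound of [1] to log-concave distributions with dependent coordinates.

**Corollary 5.2.** *Let $D_X$ be centered and log-concave, with $k_\gamma\ge C$. For every $D_{Y|X}$ and every $\epsilon<0.45-\ell^*_\gamma$, we have $m(\epsilon,\gamma,D)\ge ck_\gamma$.*

*Proof.* Let $m=\lfloor c_2k/2\rfloor$. Consider the MEM algorithm that assigns each test point its less likely label, and fits all $2m$ points with margin above $1$ whenever this is possible. By Theorem 5.1 with $w_0=v_0=0$, it is possible with probability at least $0.9$. The expected test error is therefore at least $0.45$. $\square$

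## 6 A matching lower bound for log-concave distributions

When $K$ is much larger than $k$, we use labels that are pure noise except in a thin slab. The next two lemmas show that fitting the noise lowers the empirical margin error more than fitting the slab does. Both are proved in the appendix.

**Lemma 6.1.** *For every $c_0\in(0,1)$ there is a $C_*\ge1/c_0$ with the following property. Suppose that $\lambda_1\ge1/\epsilon^2$ and $K>C_*(k+1/\epsilon)$. Let $S'$ consist of $m=\lceil c_0K/\epsilon\rceil$ points from $D_X$ with independent uniform labels. With probability at least $0.9$, some $w\in\mathbf B$ has*
$$\hat\ell_1(w,S')\le\hat\ell_0(e_1,S')-c\,\epsilon/\sqrt{c_0}+C\epsilon,$$
*where $c$ and $C$ do not depend on $c_0$.*

**Lemma 6.2.** *Let $\epsilon\le b\le c$ and $p=\mathbb P[|U_1|\le b]$. Let $Y=\mathrm{sign}(U_1)$ when $|U_1|\le b$, and let $Y$ be uniform otherwise. If $m\ge(k+1/\epsilon)/\epsilon$, then with probability at least $0.9$, every $w\in\mathbf B$ with $\ell_0(w)\le1/2-p/4$ has*
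$$\hat\ell_1(w,S)\ge\hat\ell_0(e_1,S)-Cb.$$

**Theorem 6.3 (Lower bound for log-concave distributions).** *Let $D_X$ be centered and log-concave, and let $\gamma/\sqrt{\lambda_1}\le\epsilon\le c$. There is a $D_{Y|X}$ for which*
$$m(\epsilon,\gamma,D)\ge c\,k_{\gamma,\epsilon}/\epsilon.$$
*If $\lambda_2\ge\gamma^2$, this is witnessed by a MEM algorithm that ignores the test sample, and whose output has $\ell_0(\tilde w)\ge\ell_\gamma^*+2\epsilon$ with probability at least $1/8$.*

*Proof.* Let $A$ be a large constant; the constants $c,C$ below do not depend on it. We choose $A$, then $c_0$ and the corresponding $C_*$, and finally the upper limit on $\epsilon$.

In each construction below, $e_1$ or $-e_1$ is a Bayes classifier. Denote its error by $\ell^{\rm B}$. Since $\sqrt{\lambda_1}\ge1/\epsilon$, (F1) gives $\ell_1^*\le\ell^{\rm B}+C\epsilon$. It therefore suffices to find a sample size of order at least $K/\epsilon$ at which some MEM algorithm has error at least $\ell^{\rm B}+cA\epsilon$ with probability at least $1/8$. Its expected error is then at least $\ell^{\rm B}+cA\epsilon/8$, which exceeds $\ell_1^*+2\epsilon$ for large $A$.

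**Case I: $K\le C_*(k+1/\epsilon)$ and $k\le1/\epsilon$.** Here $K/\epsilon\le2C_*/\epsilon^2$. Define $D_+$ and $D_-$ by $\mathbb P[Y=\pm\mathrm{sign}(U_1)\mid X]=1/2+A\epsilon$, so that $\ell^{\rm B}=1/2-A\epsilon$. Their KL divergence is at most $CA^2\epsilon^2$, and every $w$ has error at least $1/2$ under one of them.

Fix a MEM algorithm that ignores the test sample. We use the inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ [17, Chapter 2]. It shows that under one of $D_\pm$, the output has error at least $1/2$ with probability at least
$$\tfrac14\exp(-CA^2\epsilon^2m).\tag{7}$$
Take $m=\lfloor c/(A\epsilon)^2\rfloor$.

**Case II: $K\le C_*(k+1/\epsilon)$ and $k>1/\epsilon$.** Here $K\le2C_*k$, and $k$ is large. Let
$$Y=\mathrm{sign}(U_1),\qquad w_0=\frac{e_1}{A\epsilon\sqrt{\lambda_1}},\qquad m=\Big\lfloor\frac{c_2k}{2A\epsilon}\Big\rfloor.$$
Then $\ell^{\rm B}=0$, $\|w_0\|\le1/A$, $\mu(w_0)=A\epsilon$ and $2m\le k^2$.

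Assign the wrong label to each test point with $|\langle w_0,X\rangle|\le1$, and the right label to the others. The expected number of wrong labels is at least $cA\epsilon m\ge ck$, so with probability at least $0.9$ they make up a fraction of at least $cA\epsilon$. By Theorem 5.1 with $v_0=0$, with probability at least $0.9$ some $w\in\mathbf B$ fits all $2m$ labels with margin above $1$. A MEM algorithm may return this $w$.

If $\lambda_2\ge1$, apply Theorem 5.1 to the training sample alone, with $v_0=e_2/(4\sqrt{\lambda_2})$ and with $w_0+v_0$ in place of $w_0$. The resulting $w=w_0+v_0+v$ lies in $\mathbf B$ and has no margin errors on $S$. The vector $\Sigma^{1/2}w$ has norm at most $2/(A\epsilon)$ and second coordinate at least $1/8$. Its angle with $e_1$ is thus at least $A\epsilon/16$, and $\ell_0(w)\ge cA\epsilon$.

**Case III: $K>C_*(k+1/\epsilon)$.** Use the labels of Lemma 6.2 with $b=A\epsilon$, so that $\ell^{\rm B}=1/2-p/2$. Let $m=\lceil c_0K/\epsilon\rceil\ge(k+1/\epsilon)/\epsilon$.

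We can generate $S$ from a uniformly labeled sample $S'$ by relabeling the points with $|U_1|\le b$. With probability at least $0.9$ these make up a fraction of at most $CA\epsilon$. Combining this with Lemmas 6.1 and 6.2, both of the following hold with probability at least $0.7$:
$$\min_{w\in\mathbf B}\hat\ell_1(w,S)\le\hat\ell_0(e_1,S)-c\,\epsilon/\sqrt{c_0}+CA\epsilon,$$
$$\hat\ell_1(w,S)\ge\hat\ell_0(e_1,S)-CA\epsilon\quad\text{for all }w\in\mathbf B\text{ with }\ell_0(w)\le\ell^{\rm B}+p/4.$$
Choose $c_0$ so that $c/\sqrt{c_0}>2CA$. Then every minimizer of the empirical margin error has $\ell_0(w)>\ell^{\rm B}+p/4\ge\ell^{\rm B}+cA\epsilon$. $\square$

## 7 Summary and consequences

Theorems 4.4 and 6.3 prove (2). In the range $\gamma/\sqrt{\lambda_1}\le\epsilon\le c$ we have $k_{\gamma,\epsilon}\ge s_1=1/\epsilon$, so the two sides of (2) never differ by more than a factor of $C\ln(1/\epsilon)$. They agree up to universal constants once $k_{\gamma,\epsilon}\ge\ln(1/\epsilon)/\epsilon$.

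In the model of [2], the algorithm sees no test sample and must achieve $\ell_0(\tilde w)\le\ell_\gamma^*+\epsilon$ with probability $1-\delta$. Denote the resulting sample complexity by $m(\epsilon,\gamma,D,\delta)$.

**Corollary 7.1.** *Let $D_X$ be centered and log-concave, with $\lambda_1\ge\gamma^2/\epsilon^2$ and $\lambda_2\ge\gamma^2$. For $0<\delta\le\epsilon\le c$,*
$$\sup_{D_{Y|X}}m(\epsilon,\gamma,D,\delta)\asymp\frac{k_{\gamma,\epsilon}}{\epsilon}+\frac{\ln(1/\delta)}{\epsilon^2}.$$

*Proof.* The upper bound follows from (5) and Hoeffding's inequality for a separator of nearly optimal margin error. The first term of the lower bound is Theorem 6.3. The second follows from (7), which holds for all $k$ and $K$. $\square$

**Polynomially decaying spectra.** Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$. Suppose that $\epsilon\le c$, $\gamma\le\epsilon^2$ and $d\ge n\triangleq\gamma^{-2/\alpha}$. Then $k_\gamma$ is of order $n$, and $s_j=(n/j)^{\alpha/2}$ for $n\epsilon^{2/\alpha}\le j\le n$. Evaluating the sum in Definition 3.1 gives, with constants depending on $\alpha$,
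$$m^*(\epsilon,\gamma,D_X)\asymp\begin{cases}k_\gamma/\epsilon&\alpha<2,\\ k_\gamma\ln^{3/2}(1/\epsilon)/\epsilon&\alpha=2,\\ k_\gamma/\epsilon^{2-2/\alpha}&\alpha>2.\end{cases}$$
Every exponent in $[1,2)$ occurs, and the upper bound in (1) is tight for none of these spectra. For $\alpha<2$, the worst label noise costs only a constant factor more than the noiseless labels of Case II above.

**A gap between Gaussian and Bernoulli features.** Let $\gamma=1$, let $d$ be large and odd, and let $\epsilon=d^{-3/2}$. For $X\sim\mathcal N(0,4dI)$ we have $K\le4d^{3/2}$, so Theorem 4.4 gives $m^*=O(d^3\ln d)$.

Now let $X$ be uniform on $\{\pm2\sqrt d\}^d$, which has the same covariance. Every $w\in\{\pm1/\sqrt d\}^d$ satisfies $|\langle w,X\rangle|\ge2$. If $\mathbb P[Y=\mathrm{sign}\langle w,X\rangle\mid X]=1/2+A\epsilon$, then $\ell_1^*$ equals the Bayes error. There are $e^{cd}$ such vectors at pairwise Hamming distance at least $d/4$. By the central limit theorem, any two of them disagree with probability at least $c$. For a large constant $A$, Fano's inequality gives $m^*=\Omega(d/\epsilon^2)=\Omega(d^4)$.

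Both distributions belong to the family of [1], with relative moment $1$. Hence no function of the spectrum characterizes the dependence on $\epsilon$ over that whole family.

To summarize, for log-concave data the spectrum determines how the sample complexity under the hardest labeling depends on the error, as well as on the margin. The order of $m^*$ for $\epsilon\ll\gamma/\sqrt{\lambda_1}$ remains open. There Theorem 4.4 still applies, but every labeling has margin error much larger than $\epsilon$.

## Appendix A: Proofs

### A.1 Proof of Lemma 2.2

Project $U$ onto a plane containing $\Sigma^{1/2}w$ and $\Sigma^{1/2}v$. On the event in (a), the projection $z$ has $\|z\|\ge\nu$, so $f(z)\le Ce^{-c\nu/2}e^{-c\|z\|/2}$. If $w\neq0$, then $z$ also lies in one of two strips of width $2r/\|w\|_\Sigma$, one for each value of $Y$. Integrating over the strips, or over the whole plane, gives (a).

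For $v=0$ the other parts follow directly from (F1). For $v\ne0$, parts (b) and (d) follow by splitting according to $\nu=\lfloor|\langle v,Z\rangle|/\|v\|_\Sigma\rfloor$ and summing (a). In (b) take $r=(\nu+1)\|v\|_\Sigma$. In (d) take $r=2\nu+6$, which bounds $G$.

For (c), split according to $r=\lfloor\max(1,|\langle w,Z\rangle-t|)\rfloor$. By (a), the probability is at most $\sum_{r\ge1}C(r+1)\mu(w)e^{-cr/(4\tau)}$. $\square$

### A.2 Proof of Lemma 3.2

Part (a) follows from $1\le s_j\le1/\epsilon$ and $k^{2/3}\le\sum_{j\le k}j^{-1/3}\le\frac32k^{2/3}$. Replacing $\epsilon$ by $\epsilon/A$ multiplies each $s_j$ by at most $A$. Part (b) is Cauchy condensation for the nonincreasing sequence $(s_j^2/j)^{1/3}$.

For (c), $\mathbb E\|\xi\|^2=\sum_j\lambda_j/(1+\lambda_j)\le k+\sum_{j>k}\lambda_j\le2k$. Let $\kappa=\sum_j\min(1,\lambda_j)\le2\mathbb E\|\xi\|^2$. At most $\kappa$ eigenvalues are at least $1$, so $\sum_{j>\lceil\kappa\rceil}\lambda_j\le\kappa$, and hence $k\le\kappa+1$. The bound on $\lambda_j$ follows from $(j-k)\lambda_j\le k$.

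Part (d) follows from (c) and (F3). $\square$

### A.3 Proof of Lemma 4.2

Dividing $w_0$, $t$ and $V$ by $a$, we may assume that $a=1$. Identify $v$ with $h=(I+\Sigma)^{1/2}v$, and let $T=\max(1,|\langle w_0,Z\rangle-t|)$. For any $h'\in\mathbb R^d$, consider the event
$$\|\xi\|\le R\quad\text{and}\quad2|\langle h',\xi\rangle|\ge T.$$
Let $p(h')$ be its probability, and $n(h')$ the number of examples in $S$ for which it holds. Let $Q_h=\mathcal N(h,\tau R^{-2}I)$. By the symmetry of the Gaussian, $\mathbb E_{Q_h}n\ge n(h)/2$.

For $h'\sim Q_h$ and $\|\xi\|\le R$, the variable $\langle h'-h,\xi\rangle$ is Gaussian with variance at most $\tau$. Thus, for $h\in V$,
$$\mathbb E_{Q_h}p\le\mathbb P[4|\langle h,\xi\rangle|\ge T]+2\,\mathbb Ee^{-T^2/(32\tau)}\le C\mu(w_0)e^{-c_3/\tau},$$
with $c_3$ universal. The first term is bounded by Lemma 2.2(c). For the second, split according to $r=\lfloor T\rfloor$ and use $\mathbb P[T<r+1]\le C(r+1)\mu(w_0)$.

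Let $\beta=c_3/(2\tau)$. Since $n(h')$ is binomial, $\mathbb E\exp(\beta n(h')-me^\beta p(h'))\le1$ for every $h'$. Integrate this over $Q_{h_1}$ for a fixed $h_1\in V$, and apply Markov's inequality and the Donsker–Varadhan inequality. With probability at least $1-e^{-x}$, for all $h\in V$,
$$\beta\,\mathbb E_{Q_h}n\le me^\beta\,\mathbb E_{Q_h}p+\mathrm{KL}(Q_h\|Q_{h_1})+x.$$
The divergence is at most $\eta^2R^2/(2\tau)$. Hence
$$n(h)\le C\big(m\mu(w_0)\,\tau e^{-c_3/(2\tau)}+\eta^2R^2+\tau x\big),$$
and $\tau e^{-c_3/(2\tau)}\le C\tau^3$. $\square$

### A.4 Proof of Lemma 4.3

Let $W=\{w\in\mathbf B:\|w\|_\Sigma\le1/\epsilon\}$. For $w\in W$ write $y=\Sigma^{1/2}w$, padded with zeros. Block $l$ consists of the coordinates $2^l\le j<2^{l+1}$.

**Approximations.** Put $t_0=1/\epsilon$, and $t_l=\|(y_j)_{j\ge2^l}\|$ for $l\ge1$. Let $r_n$ be $\max_{l\le n}4^{l-n}t_l$, rounded up to the form $2^{-i}/\epsilon$ with $i$ an integer. As $w$ varies, $r_n$ takes at most $2n+1$ values.

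For $n\ge1$, round each $y_j$ with $j<2^n$ toward zero to a multiple $z_jr_n2^{-n/2}$, where $z_j\in\mathbb Z$, and set the other coordinates to zero. Call the corresponding separator $\pi_n(w)$. Then $\|w-\pi_n(w)\|_\Sigma\le r_n+t_n\le2r_n$.

Since $t_l\le4^{n-l}r_n$, the integers $z_j$ in block $l$ have root mean square at most $2^{5(n-l)/2}$. By concavity,
$$\sum_j\ln(1+|z_j|)\le\sum_{l<n}2^l\ln\big(1+2^{5(n-l)/2}\big)\le C2^n.$$
The number of integer vectors with this property is at most $e^{2C2^n}\big(\sum_{z\in\mathbb Z}(1+|z|)^{-2}\big)^{2^n}$. After adjusting $C$, the map $\pi_n$ therefore takes at most $e^{C2^n}$ values on $W$.

**Length of the chain.** We claim that whenever $2^N\ge K'$,
$$\sum_{n\le N}\sqrt{2^nr_n}\le C\sum_{l\le N}\sqrt{2^lt_l}\le C(K'2^N)^{1/4}.\tag{8}$$
The first inequality follows by bounding the maximum in $r_n$ by a sum and summing a geometric series.

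For the second, the term $l=0$ is at most $\sqrt{K'}$. Let $n_*$ be the least integer with $2^{n_*}\ge2k$. For $l\ge n_*$, Lemma 3.2(c) gives $t_l^2\le\lambda_{2^l}\le2k/2^l$, so these terms sum to at most $C(k2^N)^{1/4}$.

For $1\le l<n_*$ we have $t_l\le1+\sum_{l\le i<n_*}\alpha_i$, where $\alpha_i$ is the norm of block $i$ of $y$. These terms sum to at most $C\sqrt k+C\sum_{i<n_*}\sqrt{2^i\alpha_i}$. Now
$$\sum_i\alpha_i^2/s_{2^i}^2\le\sum_{j\le d}y_j^2(\epsilon^2+1/\lambda_j)\le2.$$
By Hölder's inequality and Lemma 3.2(b),
$$\sum_{i<n_*}\sqrt{2^i\alpha_i}\le\Big(\sum_{i<n_*}q_i^{2/3}\Big)^{3/4}\Big(\sum_i\alpha_i^2/s_{2^i}^2\Big)^{1/4}\le C\sqrt K.$$
Here at most one $i<n_*$ has $2^i>k$, and for it $q_i\le2q_{i-1}$. This proves (8). The term $n=N$ of (8) also gives
$$\|w-\pi_N(w)\|_\Sigma\le a_N\triangleq C\sqrt{K'/2^N}.$$

**Probability estimates.** Let $n_0$ be the least positive integer with $2^{n_0}\ge x_0$. For $t\in\{0,1\}$, write $I_w=\mathbf 1\{\langle w,Z\rangle\le t\}$. With probability at least $1-\delta/4$, the following hold for both values of $t$ and all $w\in W$.

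1. The sample mean of $I_{\pi_{n_0}(w)}$ deviates from its expectation by at most $C\sqrt{x_0/m}\le C\epsilon$.
2. For all $n\ge n_0$, the sample mean of $I_{\pi_{n+1}(w)}-I_{\pi_n(w)}$ deviates by at most $C(\sqrt{p_n2^n/m}+2^n/m)$. Here $p_n$ is the probability that this difference is nonzero.
3. For all $N$ with $2^N\ge K'$, the fraction of $S$ on which $I_w\ne I_{\pi_N(w)}$ is at most $C\big(\mu(\pi_N(w)/a_N)+2^N/m+\epsilon\big)$.

Items 1 and 2 follow from Bernstein's inequality with $x=C2^n$ and a union bound over the values of the approximations.

For item 3, fix $N$ and a value $w_0$ of $\pi_N$. An example with $I_w\ne I_{w_0}$ either has $|\langle w_0,Z\rangle-t|\le a_N$, or is moved by $w-w_0$ with $a=a_N$. Count the first kind by (F1) and Bernstein's inequality. Count the second by Lemma 4.2, with $V=\{w-w_0:\pi_N(w)=w_0\}$, $\tau=1$, $\eta\le C$ and $R^2=CK'$. Take $x=C2^N$ in both bounds, which allows a union bound over $w_0$ and $N$. The examples with $\|\xi\|>R$ make up a fraction of at most $C\epsilon$, by Lemma 3.2(d) and Bernstein's inequality.

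**Conclusion.** Fix a nonzero $w\in W$. Let $\sigma=\|w\|_\Sigma$ and $\rho=(\epsilon\sigma)^{1/3}\le1$. Choose $N$ with $K'/\rho^2\le2^N<2K'/\rho^2$. Then $N\ge n_0$ and $a_N\le C\rho$.

Comparing both indicators in item 2 with $I_w$, Lemma 2.2(b) gives $p_n\le C(r_n+r_{n+1})/\sigma$. Since $\sigma\le\|\pi_N(w)\|_\Sigma+a_N$, we also have $\mu(\pi_N(w)/a_N)\le2a_N/\sigma$. Summing items 1–3, and using (8) and $m\ge K'/\epsilon$,
$$|\hat\ell_t(w,S)-\ell_t(w)|\le C\Big(\epsilon+\frac{(K'2^N)^{1/4}}{\sqrt{\sigma m}}+\frac{2^N}{m}+\frac\rho\sigma\Big)\le C\Big(\epsilon+\sqrt{\frac{\epsilon}{\rho\sigma}}+\frac{\epsilon}{\rho^2}+\frac\rho\sigma\Big).$$
As $\epsilon=\rho^3/\sigma$, each of the last four terms is at most $\rho/\sigma=\epsilon^{1/3}\sigma^{-2/3}$. $\square$

### A.5 Proof of Lemma 6.1

For a nonempty $H\subseteq\{\pm1\}^m$ and independent uniform signs $Y_i$, let $\mathsf b(H)=\mathbb E\max_{\phi\in H}\sum_iY_i\phi_i$. We use two results of Talagrand, as stated in [16, Theorem 2.5 and Proposition 2.8]. First, the maximum deviates from $\mathsf b(H)$ by more than $x$ with probability at most $2e^{-cx^2/m}$. Second, suppose that $\phi^1,\dots,\phi^M\in\{\pm1\}^m$ are at pairwise Euclidean distance at least $a$, and that each nonempty set $H_l$ lies within distance $r$ of $\phi^l$. Then
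$$\mathsf b\Big(\bigcup_lH_l\Big)\ge c\min(a\sqrt{\ln M},a^2)-Cr\sqrt{\ln M}+\min_l\mathsf b(H_l).\tag{9}$$

Below, $L$ is a large universal integer, $s_*>1$ is large depending on $c_0$, and $C_*$ is chosen last.

**Choosing scales.** Let $\mathcal I=\{n\ge1:2^n\le k,\ s_{2^n}\ge s_*\}$. In Lemma 3.2(b), the indices outside $\mathcal I$ contribute at most $\epsilon^{-2/3}+3(s_*k)^{2/3}$. So for large $C_*$ we have $\sum_{n\in\mathcal I}q_n^{2/3}\ge K^{2/3}/2$.

Call $n\in\mathcal I$ a *peak* if $q_n\ge2^{-|n-l|/2}q_l$ for all $l\in\mathcal I$. Given $l\in\mathcal I$, an index $n\in\mathcal I$ that maximizes $2^{-|n-l|/2}q_n$ is a peak, by the triangle inequality. It also satisfies $q_l\le2^{-|n-l|/2}q_n$. Hence the peaks carry a constant fraction of the sum. Keeping the best residue class modulo $L$, we obtain a set $\mathcal J$ of peaks with
$$\sum_{n\in\mathcal J}q_n^{2/3}\ge cK^{2/3}/L.\tag{10}$$

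Put $r_n=\frac12s_{2^n}(q_n/K)^{1/3}=2^{-n-1}q_n^{4/3}K^{-1/3}$. For $n<n'$ in $\mathcal J$, the peak property gives $r_{n'}\le2^{-(n'-n)/3}r_n$. Since $q_n^{2/3}\le2K^{2/3}$, every $n\in\mathcal J$ also satisfies
$$m\epsilon r_n\ge c_0Kr_n\ge\tfrac14c_0s_*^22^n.\tag{11}$$

**A tree of separators.** For $n\in\mathcal J$, a volume argument gives a set $V_n$ of $2^{2^{n-1}}$ vectors supported on the coordinates $2^{n-1}<j\le2^n$, with $\Sigma$-norms at most $r_n$ and pairwise $\Sigma$-distances at least $r_n/2$. The root of the tree is $e_1/(2\epsilon\sqrt{\lambda_1})$. The levels are indexed by $\mathcal J$ in increasing order, and the level-$n$ children of a node $w$ are the elements of $w+V_n$. Level $n$ has at most $2^{2^n}$ nodes.

On $\mathcal J$ we have $s_{2^n}\le\min(\sqrt{\lambda_{2^n}},1/\epsilon)$, and Lemma 3.2(b) gives $\sum_nr_n^2/s_{2^n}^2\le1/2$. So every node lies in $\mathbf B$ and has $\Sigma$-norm between $1/(2\epsilon)$ and $1/\epsilon$.

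For nodes $w,w'$, the vectors $\Sigma^{1/2}w$ and $\Sigma^{1/2}w'$ share the first coordinate $1/(2\epsilon)$. The sine of their angle is thus at least $\epsilon\|w-w'\|_\Sigma/2$. By (F1) and Lemma 2.2(b), the two nodes disagree with probability $\asymp\epsilon\|w-w'\|_\Sigma$.

Let $\phi(w)=(\mathrm{sign}\langle w,X_i\rangle)_{i\le m}$. For large $s_*$, (11), Chernoff's bound and a union bound show that the following hold at all levels $n$ with probability at least $0.99$:

* siblings at level $n$ have $\phi$-distance at least $c\sqrt{m\epsilon r_n}$;
* a node at level $n$ has $\phi$-distance at most $C\sqrt{m\epsilon r_n}$ from its parent.

The leaves below a level-$n$ node are then within $\phi$-distance $C2^{-L/6}\sqrt{m\epsilon r_n}$ of it.

**Fitting the noise.** Condition on such points $X_i$, and apply (9) from the leaves upward. By (11), the minimum in (9) is attained by its first argument. For large $L$, the subtracted term is at most half of the gain. Let $H$ be the image of the leaves under $\phi$. By (10),
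$$\mathsf b(H)\ge c\sum_{n\in\mathcal J}\sqrt{m\epsilon r_n2^n}\ge c\sqrt{m\epsilon}\,K^{-1/6}\sum_{n\in\mathcal J}q_n^{2/3}\ge c\sqrt{m\epsilon K}.$$
These constants do not depend on $c_0$ or $s_*$.

The maximum over $H$ and the sum $\sum_iY_i\phi_i(e_1)$ both have fluctuations of order $\sqrt m$, while $\epsilon K\ge C_*$. Also $\hat\ell_0(w,S')=\frac12-\frac1{2m}\sum_iY_i\phi_i(w)$. So with probability at least $0.95$, some leaf $w$ has
$$\hat\ell_0(e_1,S')-\hat\ell_0(w,S')\ge c\sqrt{\epsilon K/m}\ge c\,\epsilon/\sqrt{c_0}.$$

Finally, every leaf has $\mathbb P[|\langle w,X\rangle|\le1]\le C\epsilon$. There are at most $2^k$ leaves, and $m\epsilon\ge k$. By Bernstein's inequality, with probability at least $0.99$ all leaves satisfy $\hat\ell_1(w,S')\le\hat\ell_0(w,S')+C\epsilon$. $\square$

### A.6 Proof of Lemma 6.2

Let $w\in\mathbf B$ satisfy $\ell_0(w)\le1/2-p/4$. Then $w\ne0$ and
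$$\mathbb E[Y\,\mathrm{sign}\langle w,X\rangle]\ge p/2\ge cb.\tag{12}$$

**The angle with $e_1$ is small.** Let $\varphi$ be the angle between $\Sigma^{1/2}w$ and $e_1$. By (12), $\varphi\ne\pi$. If $\varphi\ne0$, choose coordinates $(z_1,z_2)$ in the plane of these two vectors so that $z_1=U_1$ and $\mathrm{sign}\langle w,X\rangle=\mathrm{sign}(z_2+z_1\cot\varphi)$. The left side of (12) equals
$$\mathbb E\big[\mathbf 1\{|z_1|\le b\}\,\mathrm{sign}(z_1)\,\mathrm{sign}(z_2+z_1\cot\varphi)\big].$$
If the last factor is replaced by $\mathrm{sign}(z_2)$, this expectation becomes at most $Cb^2$, by (F2) applied to both half-planes. When $\cot\varphi\le0$, the replacement can only increase the integrand. When $\cot\varphi>0$, it changes the integrand only where $|z_1|\le b$ and $|z_2|\le b\cot\varphi$, which has probability at most $Cb^2\cot\varphi$.

Thus $cb\le Cb^2(1+\max(0,\cot\varphi))$. For small $b$ it follows that $\varphi<\pi/2$ and $\tan\varphi\le\theta$, where $\theta\le1$ is a fixed power of two in $[b,Cb]$.

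**Few errors of $e_1$ are corrected.** We can now write $\langle w,X\rangle=\alpha U_1+\langle v,X\rangle$, with $\alpha>0$, $\|v\|\le1$ and $\|v\|_\Sigma\le\theta\alpha$. It suffices to show that at most $Cbm$ examples are misclassified by $e_1$ and have $\langle w,Z\rangle>1$. Each such example satisfies $|\langle v,X\rangle|\ge1+\alpha|U_1|$.

If $\alpha>1/\theta$, divide both $\alpha$ and $v$ by $\theta\alpha$. In either case we now have $\alpha\le1/\theta$, and each such example satisfies
$$|U_1|\le\theta\qquad\text{or}\qquad|\langle v,X\rangle|\ge\max(1,\alpha|U_1|).$$
Let $R^2=C(k+1/\epsilon)$. By (F1), Lemma 3.2(d) and Markov's inequality, with probability at least $0.95$ at most $Cbm$ examples have $|U_1|\le\theta$ or $\|\xi\|>R$.

For the remaining examples, let $\sigma\le1/\theta$ be the least power of two that is at least $\max(1,\alpha)$. Put $w_0=0$ if $\sigma=1$, and $w_0=\sigma e_1/\sqrt{\lambda_1}$ otherwise. These examples are moved by $v$, with $a=1$ and $t=0$.

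Apply Lemma 4.2 to each of the at most $1+\log_2(1/\epsilon)$ values of $\sigma$, with $\tau=\theta\sigma$, $V=\{v\in\mathbf B:\|v\|_\Sigma\le\tau\}$ and $x=C/\epsilon$. We have $\tau^3\mu(w_0)=\theta^3\sigma^2\le\theta$. So with probability at least $0.95$, for all $w$ simultaneously, the number of remaining examples is at most $C(m\theta+k+1/\epsilon)\le Cbm$. $\square$
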